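# A Sharp Factor of Two in the Design of Rényi Stress Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang stress-test a model by prescribing the law of a likelihood ratio and admitting every alternative whose Rényi divergences are no larger. We determine how much can be gained by allowing arbitrary Rényi constraints instead.

Consider any family of models whose Rényi divergences are uniformly bounded at some order above one, and any open interval of real orders on which their supremum is finite. We show that there is a single likelihood-ratio law whose divergences lie between the supremum and twice the supremum on that interval, and do not exceed the supremum elsewhere. Hence every Rényi ambiguity set lies in a tail-designed set with the same relative-entropy radius and at most twice the worst-case bias, for all integrable non-negative quantities of interest. The exception is a supremum that jumps from a finite value to infinity, where we obtain every factor above two but not the same radius.

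Families of two two-point laws show that the factor two cannot be lowered. In contrast, designs based on convex order can lose a factor arbitrarily close to $m$ for $m$ models. As an application, uniformly bounded families of binary experiments have least upper bounds in large samples up to a factor of two in sample size, and this factor is also optimal.

## 1. Introduction

Robustness bounds for rare events and other risk-sensitive quantities of interest (QoIs) depend on the set of alternative models over which they are computed. Building on [2], Birrell et al. [1] define such ambiguity sets by constraining the Rényi divergences of all orders above one. Among these they favor the sets generated by a single prescribed law of the likelihood ratio. Those sets describe an explicit tail scenario, have simple membership criteria and, under a condition on the baseline, contain a model that saturates every constraint at once.

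We ask how much tighter a stress test can become when this structure is given up. The answer is a factor of two.

### 1.1. Ambiguity Sets, Tail Laws, and the Cost of a Single Scenario

Let $P$ be a baseline model. Let $\Lambda:[0,\infty)\to[0,\infty]$ vanish at $0$ and be finite near $0$. The associated *Rényi ambiguity set* [1, Definition 2.3] is

$$
\mathcal U^\Lambda(P)=\big\{Q\ll P:\ \log E_Q[(dQ/dP)^\lambda]\le\Lambda(\lambda)\ \text{ for all }\lambda>0\big\}.
$$

It comes with the following uncertainty quantification (UQ) bound.

**Proposition 1.1** ([1, Theorem 5.9]). *For measurable $\tau\ge0$ and $Q\in\mathcal U^\Lambda(P)$, with the convention $0\cdot\infty=\infty$,*

$$
E_Q[\tau]\le B^\Lambda(\tau)\equiv\inf_{\alpha>1}\ \|\tau\|_{L^{\alpha/(\alpha-1)}(P)}\,e^{\Lambda(\alpha-1)/\alpha}.
$$

Let $\mathcal L$ be the set of probability measures on $[0,\infty)$ with mean $1$. We call them *tail laws*. Given $\mu\in\mathcal L$ with a finite moment of some order above one, [1, Definition 3.5] sets

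$$
\Lambda_\mu(\lambda)=\log\int z^{1+\lambda}\,\mu(dz),\qquad \mathcal U^\mu(P)=\mathcal U^{\Lambda_\mu}(P).
$$

We call $\mathcal U^\mu(P)$ a *tail-designed* set.

A modeler with two competing scenarios $\nu_1,\nu_2$ already has reason to leave this class. The tightest constraint admitting both is $\max\{\Lambda_{\nu_1},\Lambda_{\nu_2}\}$. If the two functions cross, their maximum is not analytic, and so it is not of the form $\Lambda_\mu$. With infinitely many scenarios, a different one may be the worst at each order. This leads to the following design problem:

$$
\textbf{Find: }\ \mu\in\mathcal L\ \text{ with }\ \sup_{\nu\in\mathcal F}R_\alpha(\nu)\le R_\alpha(\mu)\le C\sup_{\nu\in\mathcal F}R_\alpha(\nu)\ \text{ for all relevant }\alpha. \tag{1}
$$

Here $\mathcal F\subset\mathcal L$ is given, $R_\alpha$ is the Rényi divergence, and $C$ should be as small as possible.

For $m$ scenarios, multiplying independent likelihood ratios gives $C=m$. One can also take the least upper bound in convex order, which is the order behind the inclusion criteria of [1, Lemma 3.11]. In differential privacy this is the tightly dominating pair of Zhu, Dong and Wang [3]. Bok [4] recently showed, for private stochastic gradient descent, that it can be better to choose a dominating pair separately for each Rényi order. We will see that the convex-order construction does no better than $C=m$ in the worst case. We know of no earlier solution of (1) with $C$ independent of the family.

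**Remark 1.2.** The closest analytic precedent is the theorem of Erdős and Kővári [5] that the maximum modulus of an entire function is within absolute constants of a power series with non-negative coefficients. See [6] for log-convex weights. Results of that kind do not solve (1), whatever their constants. They produce a positive measure with no control of its mass or mean. They also give an additive error in $\Lambda$, which says nothing when $\Lambda$ is small and which makes the error in $R_\alpha$ diverge as $\alpha\to1$.

### 1.2. Outline of the Results

1. **One law suffices.** Suppose the supremum in (1) is finite at some order above one. Theorem 3.1 solves (1) with $C=2$ on any open interval of real orders where the supremum is finite. The interval may include the orders below one that enter the lower UQ bounds of [1]. Outside the interval, the law does not exceed the supremum at all.

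2. **Consequences for UQ.** Theorem 4.1 places any $\mathcal U^\Lambda(P)$ inside a tail-designed set with the same relative-entropy radius. Worst-case biases and the bound of Proposition 1.1 grow by a factor of at most $2$. If the supremum jumps from a finite value to infinity, we obtain every factor above $2$, without equality of the radii.

3. **Lower bounds.** Theorem 5.2 shows that $2$ is optimal in both results, already for two Bennett-type scenarios. Proposition 5.3 shows that convex-order designs achieve no constant.

4. **Comparison of experiments.** Theorem 6.1 gives least upper bounds for uniformly bounded families of binary experiments in large samples, up to an optimal factor of $2$ in sample size.

The proof of Theorem 3.1 starts from duality and alternation, as in the classical theory of Chebyshev systems [7]. Its main new ingredient is Lemma 3.3, which compares three orders by merging atoms of a law while preserving its mass and mean.

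## 2. Rényi Divergences of Tail Laws

### 2.1. Background

For $\alpha\in\mathbb R$ put $\kappa_\alpha=\alpha(\alpha-1)$. Define $f_\alpha\ge0$ on $(0,\infty)$ by $f_\alpha''(z)=z^{\alpha-2}$ and $f_\alpha(1)=f'_\alpha(1)=0$. When $\kappa_\alpha\neq0$, this means

$$
f_\alpha(z)=\big(z^\alpha-1-\alpha(z-1)\big)/\kappa_\alpha .
$$

At $z=0$ we use the limit, which is $1/\alpha$ for $\alpha>0$ and $+\infty$ otherwise. For $\mu\in\mathcal L$ set

$$
D_\alpha(\mu)=\int f_\alpha\,d\mu,\qquad R_\alpha(\mu)=\kappa_\alpha^{-1}\log\big(1+\kappa_\alpha D_\alpha(\mu)\big), \tag{2}
$$

with $R_\alpha=D_\alpha$ for $\alpha\in\{0,1\}$. At each order, $R_\alpha$ is an increasing function of $D_\alpha$.

If $dQ/dP$ has law $\mu$ under $P$, then $R_\alpha(\mu)=R_\alpha(Q\|P)$ in the normalization of [1]. In particular, $R_1$ is the relative entropy and $\Lambda_\mu(\alpha-1)=\kappa_\alpha R_\alpha(\mu)$ for $\alpha>1$. The map $\alpha\mapsto\alpha R_\alpha$ is non-decreasing on $(0,\infty)$ [8].

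We write $\mu\otimes\nu$ for the law of the product of independent variables with laws $\mu$ and $\nu$. Then $R_\alpha(\mu\otimes\nu)=R_\alpha(\mu)+R_\alpha(\nu)$.

Taylor's formula and Tonelli's theorem give the standard representation (cf. [9])

$$
D_\alpha(\mu)=\int_0^\infty t^{\alpha-2}H_\mu(t)\,dt,\qquad H_\mu(t)\equiv\int(z-t)_+\,\mu(dz)-(1-t)_+\ \ge0. \tag{3}
$$

The relation $H_\mu\ge H_\nu$ is the convex order, written $\mu\succeq\nu$.

**Lemma 2.1.** *If $H_\mu\le\max\{H_{\mu'},H_{\mu''}\}$, then for every $\alpha\in\mathbb R$,*

$$
D_\alpha(\mu)\le D_\alpha(\mu')+D_\alpha(\mu'')\quad\text{and}\quad R_\alpha(\mu)\le R_\alpha(\mu')+R_\alpha(\mu'').
$$

**Proof.** The first bound follows from (3). Jensen's inequality gives $\mu'\otimes\mu''\succeq\mu'$ and $\mu'\otimes\mu''\succeq\mu''$. Hence $\mu'\otimes\mu''\succeq\mu$, and the second bound follows from (3) and additivity. ∎

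We also use Descartes' rule of signs for real exponents [10, Part V]. It states that the number of zeros in $(0,\infty)$ of a nonzero finite sum $\sum_\gamma c_\gamma z^\gamma$ is at most the number of sign changes of the coefficients, listed by increasing $\gamma$.

### 2.2. Envelopes

The *envelopes* of a nonempty family $\mathcal F\subset\mathcal L$ are

$$
F(\alpha)=\sup_{\nu\in\mathcal F}D_\alpha(\nu),\qquad h(\alpha)=\sup_{\nu\in\mathcal F}R_\alpha(\nu).
$$

They are related as in (2). Given an interval $J\subset\mathbb R$ on which $h$ is finite, define

$$
V(\alpha)=\begin{cases}2F(\alpha)+\min\{\kappa_\alpha,0\}\,F(\alpha)^2,&\alpha\in J,\\ F(\alpha),&\alpha\notin J.\end{cases}
$$

Since $1+\kappa_\alpha(2F+\kappa_\alpha F^2)=(1+\kappa_\alpha F)^2$, for $\alpha\in J$ we have

$$
D_\alpha(\mu)\le V(\alpha)\iff D_\alpha(\mu)\le2F(\alpha)\ \text{ and }\ R_\alpha(\mu)\le2h(\alpha). \tag{4}
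$$

Because $1+\kappa_\alpha F\ge0$, we have $V\ge F$, and $V(\alpha)$ is a non-decreasing function of $F(\alpha)$.

## 3. Designing One Tail Law for a Family of Models

The following is our main result.

**Theorem 3.1.** *Let $\mathcal F\subset\mathcal L$ be nonempty, with $h(\alpha_0)<\infty$ for some $\alpha_0>1$. Let $J\subset\mathbb R$ be an open interval, possibly unbounded, on which $h$ is finite. Then there is $\mu\in\mathcal L$ such that:*

1. *For all $\alpha\in J$,*
$$
h(\alpha)\le R_\alpha(\mu)\le2h(\alpha)\quad\text{and}\quad F(\alpha)\le D_\alpha(\mu)\le2F(\alpha).
$$
2. *For all $\alpha\notin J$, $\ R_\alpha(\mu)\le h(\alpha)$.*

**Remark 3.2.** The loss in $R_\alpha$ does not accumulate over independent components. If $\mu_i$ is designed for $\mathcal F_i$ on a common interval $J$, then $\mu_1\otimes\dots\otimes\mu_n$ solves (1) on $J$ with $C=2$ for the family of all products $\nu_1\otimes\dots\otimes\nu_n$, $\nu_i\in\mathcal F_i$.

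In this section we prove the theorem for finitely many models and orders. The passage to the general case is in Appendix A.

### 3.1. A Comparison of Three Orders

Let $\mu\in\mathcal L$ consist of atoms $0<z_1<\dots<z_k$, with $k\ge2$. For $1\le j\le k-1$, let $x_j$ be the conditional mean of $\mu$ on $\{z_1,\dots,z_j\}$, and let $y_j$ be its conditional mean on $\{z_{j+1},\dots,z_k\}$. Define two tail laws:

- $\mu_j^+$ keeps the upper atoms and merges $z_1,\dots,z_j$ into one atom at $x_j$.
- $\mu_j^-$ keeps the lower atoms and merges $z_{j+1},\dots,z_k$ into one atom at $y_j$.

Thus $\mu_1^+=\mu=\mu_{k-1}^-$.

Merging atoms does not change $H(t)$ if $z\mapsto(z-t)_+$ is affine on them. Hence, for $j\le k-2$,

$$
H_\mu=H_{\mu_j^-}\ \text{ on }(0,z_{j+1}],\qquad H_\mu=H_{\mu_{j+1}^+}\ \text{ on }[z_{j+1},\infty). \tag{5}
$$

**Lemma 3.3.** *Let $\beta<\alpha<\gamma$ be real, let $1\le j\le k-1$, and let $\nu\in\mathcal L$ have finite support in $(0,\infty)$. If*

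$$
D_\beta(\nu)<D_\beta(\mu_j^+)\quad\text{and}\quad D_\gamma(\nu)\le D_\gamma(\mu_j^-),
$$

*then $D_\alpha(\nu)<D_\alpha(\mu)$.*

**Proof.** Write $x=x_j$ and $y=y_j$, so that $x<y$.

*Step 1: a non-negative function with double zeros at $x$ and $y$.* There is a nonzero linear combination $w$ of $z^{\beta-2},z^{\alpha-2},z^{\gamma-2}$ satisfying the two linear equations

$$
\int_x^yw(t)\,dt=\int_x^yt\,w(t)\,dt=0 .
$$

Being orthogonal to all affine functions, $w$ changes sign at two points $s<s'$ of $(x,y)$. By Descartes' rule it has no other positive zeros, and its coefficients alternate in sign. After scaling,

$$
w(z)=bz^{\beta-2}-z^{\alpha-2}+cz^{\gamma-2},\qquad b,c>0,
$$

and $w$ is negative exactly on $(s,s')$.

Put $\phi(z)=\int_x^z(z-t)w(t)\,dt$. Then $\phi''=w$, and both $\phi$ and $\phi'$ vanish at $x$ and at $y$. Convexity gives $\phi\ge0$ on $(0,s]$ and on $[s',\infty)$. Concavity then gives $\phi\ge0$ on $[s,s']$.

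The function $\phi-(bf_\beta-f_\alpha+cf_\gamma)$ is affine. So every $\rho\in\mathcal L$ with finite support in $(0,\infty)$ satisfies

$$
D_\alpha(\rho)=bD_\beta(\rho)+cD_\gamma(\rho)+\phi(1)-\int\phi\,d\rho. \tag{6}
$$

*Step 2: two upper bounds on $\phi$.* Let $e_\eta(z;v)=f_\eta(z)-f_\eta(v)-f'_\eta(v)(z-v)\ge0$. We claim that

$$
\phi(z)\le c\,e_\gamma(z;y)\ \text{ for }z\ge x,\qquad \phi(z)\le b\,e_\beta(z;x)\ \text{ for }0<z\le y. \tag{7}
$$

For the first bound, let $\psi=c\,e_\gamma(\cdot\,;y)-\phi$. Its second derivative $z^{\alpha-2}-bz^{\beta-2}$ changes sign once, from negative to positive, at some point $z_*$. Since $\psi''(s)=cs^{\gamma-2}>0$, we have $z_*<y$. Thus $\psi$ is convex on $[z_*,\infty)$ with $\psi(y)=\psi'(y)=0$, and so it is non-negative there. If $x<z_*$, then $\psi$ is concave on $[x,z_*]$ and $\psi(x)=c\,e_\gamma(x;y)\ge0$. Hence it is non-negative there too.

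For the second bound, let $\psi=b\,e_\beta(\cdot\,;x)-\phi$. Now $\psi''=z^{\alpha-2}-cz^{\gamma-2}$ changes from positive to negative at a point $z^*>s>x$. The double zero at $x$ gives $\psi\ge0$ on $(0,z^*]$. If $z^*<y$, concavity and $\psi(y)\ge0$ extend this to $[z^*,y]$.

*Step 3: conclusion.* The atoms $z_1,\dots,z_j$ lie below $y$, and the others lie above $x$. Since $x$ and $y$ are conditional means, (7) gives

$$
\begin{aligned}
\int\phi\,d\mu&\le b\sum_{i\le j}\mu(\{z_i\})\,e_\beta(z_i;x)+c\sum_{i>j}\mu(\{z_i\})\,e_\gamma(z_i;y)\\
&=b\big[D_\beta(\mu)-D_\beta(\mu_j^+)\big]+c\big[D_\gamma(\mu)-D_\gamma(\mu_j^-)\big].
\end{aligned}
$$

Apply (6) to $\mu$, use the hypotheses, and then apply (6) to $\nu$ with $\phi\ge0$:

$$
D_\alpha(\mu)\ge bD_\beta(\mu_j^+)+cD_\gamma(\mu_j^-)+\phi(1)>bD_\beta(\nu)+cD_\gamma(\nu)+\phi(1)\ge D_\alpha(\nu).\qquad∎
$$

### 3.2. Finitely Many Models and Orders

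**Proposition 3.4.** *Let $\mathcal F$ be a finite family of tail laws with finite support in $(0,\infty)$, not all equal to $\delta_1$. Let $J$ be an interval, and let $S\subset J$ and $T\subset\mathbb R$ be finite. Then some $\mu\in\mathcal L$ satisfies*

$$
D_\alpha(\mu)\ge F(\alpha)\ \ (\alpha\in S),\qquad D_\beta(\mu)\le V(\beta)\ \ (\beta\in T).
$$

**Proof.** Here $0<F\le V<\infty$ at every order. Enlarge $T$ so that $\beta_-\equiv\min T$ lies strictly below $S\cup\{0\}$ and $\beta_+\equiv\max T$ lies strictly above $S\cup\{1\}$. Consider the problem

$$
\text{minimize }\ \max_{\beta\in T}\frac{D_\beta(\mu)}{V(\beta)}\quad\text{over }\mu\in\mathcal L\ \text{ with }\ D_\alpha(\mu)\ge F(\alpha)\ \ (\alpha\in S). \tag{8}
$$

The product of all members of $\mathcal F$ is feasible and has a finite objective. By Lemma A.1 a minimizer $\mu$ exists. Let $\theta$ be the minimum, and suppose for a contradiction that $\theta>1$.

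*Step 1: multipliers.* Let $\mathcal M$ be the set of probability measures on $(0,\infty)$ that integrate $f_{\beta_-}+f_{\beta_+}$, with no constraint on the mean. It contains $\mu$ and every point mass. Consider the vectors

$$
\Big(\int(z-1)\,d\rho,\ \ \Big(F(\alpha)-\int f_\alpha\,d\rho+s_\alpha\Big)_{\alpha\in S},\ \ \Big(\int f_\beta\,d\rho-\theta V(\beta)+t_\beta\Big)_{\beta\in T}\Big)
$$

with $\rho\in\mathcal M$, $s_\alpha\ge0$ and $t_\beta>0$. They form a convex set, which does not contain $0$ because $\theta$ is minimal. So some nonzero linear functional $(\ell,u,v)$ is non-negative on this set. Necessarily $u,v\ge0$.

Taking point masses and letting $s,t\to0$ gives

$$
g(z)\equiv\ell\,(z-1)+\sum_{\alpha\in S}u_\alpha\big(F(\alpha)-f_\alpha(z)\big)+\sum_{\beta\in T}v_\beta\big(f_\beta(z)-\theta V(\beta)\big)\ge0,\qquad z>0 .
$$

Each term of $g$ has a non-positive integral against $\mu$, so all these integrals vanish. Hence $\mu$ is concentrated on the zeros of $g$, and

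$$
u_\alpha>0\ \Rightarrow\ D_\alpha(\mu)=F(\alpha),\qquad v_\beta>0\ \Rightarrow\ D_\beta(\mu)>V(\beta)\ge F(\beta). \tag{9}
$$

In particular, no order carries two positive multipliers. Also $(u,v)\ne0$, since otherwise $g\ge0$ would force $\ell=0$. Therefore

$$
g''(z)=\sum_{\beta\in T}v_\beta z^{\beta-2}-\sum_{\alpha\in S}u_\alpha z^{\alpha-2}
$$

is not identically zero.

*Step 2: alternation.* By Descartes' rule and Rolle's theorem, each of $g''$, $g'$ and $g$ has finitely many zeros. So $\mu$ consists of finitely many atoms $0<z_1<\dots<z_k$. We have $k\ge2$, because $\delta_1$ has objective $0$.

Each $z_i$ is a strict local minimum of $g$, and there is a strict local maximum between consecutive atoms. Thus $g''$ takes the signs $+,-,+,\dots,+$ at $2k-1$ increasing points, and it has at least $2k-2$ zeros between them. If its lowest nonzero coefficient is negative, then $g''<0$ near $0$ and there is one more zero.

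In both cases Descartes' rule shows that the coefficient sequence, read from its first positive term, has at least $2k-2$ sign changes. Hence there are orders

$$
\beta_0<\alpha_1<\beta_1<\dots<\alpha_{k-1}<\beta_{k-1},\qquad v_{\beta_j}>0,\quad u_{\alpha_j}>0 .
$$

The orders $\beta_1,\dots,\beta_{k-2}$ lie between points of $S$, so they belong to $J$.

*Step 3: induction along the atoms.* For $1\le j\le k-1$, consider the statements

$$
(\mathrm A_j):\ D_{\beta_{j-1}}(\mu_j^+)>F(\beta_{j-1}),\qquad\qquad(\mathrm B_j):\ D_{\beta_j}(\mu_j^-)<F(\beta_j).
$$

1. $(\mathrm A_1)$ holds by (9), since $\mu_1^+=\mu$.

2. $(\mathrm A_j)$ implies $(\mathrm B_j)$. By (9) there is $\nu\in\mathcal F$ with $D_{\alpha_j}(\nu)=F(\alpha_j)=D_{\alpha_j}(\mu)$. If $(\mathrm B_j)$ failed, Lemma 3.3 at the orders $\beta_{j-1}<\alpha_j<\beta_j$ would give $D_{\alpha_j}(\nu)<D_{\alpha_j}(\mu)$.

3. $(\mathrm B_j)$ implies $(\mathrm A_{j+1})$ for $j\le k-2$. Otherwise both $\mu_j^-$ and $\mu_{j+1}^+$ would have $D_{\beta_j}\le F(\beta_j)$. By (5) and Lemma 2.1, we would get $D_{\beta_j}(\mu)\le2F(\beta_j)$ and $R_{\beta_j}(\mu)\le2h(\beta_j)$. Since $\beta_j\in J$, (4) would give $D_{\beta_j}(\mu)\le V(\beta_j)$, contrary to (9).

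So $(\mathrm B_{k-1})$ holds. As $\mu_{k-1}^-=\mu$, this contradicts (9). Hence $\theta\le1$. ∎

**Remark 3.5.** Problem (8) is a linear program over measures with finitely many constraints. For a continuum of orders our proof gives existence, but no formula for $\mu$.

## 4. Uncertainty Quantification with the Designed Set

Fix $P$ and $\Lambda$. Let $\mathcal F$ consist of the laws of $dQ/dP$ under $P$, for $Q\in\mathcal U^\Lambda(P)$. Put

$$
\alpha^*=\sup\{\alpha:h(\alpha)<\infty\}\in(1,\infty].
$$

We say that $\mathcal U^\Lambda(P)$ has a *cutoff* if $\alpha^*<\infty$ and $h(\alpha^*)<\infty$. There is no cutoff if, for example, $\Lambda$ is finite everywhere.

**Theorem 4.1.** *Let $C=2$ if $\mathcal U^\Lambda(P)$ has no cutoff, and let $C>2$ be arbitrary otherwise. There is $\mu\in\mathcal L$, with $\Lambda_\mu$ finite near $0$, such that*

$$
\mathcal U^\Lambda(P)\subset\mathcal U^\mu(P)\subset P+C\,\big(\mathcal U^\Lambda(P)-P\big). \tag{10}
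$$

*Moreover:*

1. *For every $P$-integrable $\tau\ge0$ and either choice of sign,*
$$
\sup_{Q\in\mathcal U^\mu(P)}\pm\big(E_Q[\tau]-E_P[\tau]\big)\le C\sup_{Q\in\mathcal U^\Lambda(P)}\pm\big(E_Q[\tau]-E_P[\tau]\big).
$$
2. *We have $\Lambda_\mu\le\min\{C\Lambda,\ \Lambda+\log C\}$, and $B^{\Lambda_\mu}(\tau)\le C\,B^\Lambda(\tau)$ for every $\tau\ge0$.*
3. *If $P$ is non-atomic, there is $Q^*\in\mathcal U^\Lambda(P)$ with $R_\alpha(Q^*\|P)\ge h(\alpha)/C$ for all $\alpha>1$.*
4. *If there is no cutoff, $R_1(Q\|P)$ has the same supremum over $\mathcal U^\mu(P)$ as over $\mathcal U^\Lambda(P)$.*

**Proof.** We first find $\mu$ with

$$
F(\alpha)\le D_\alpha(\mu)\le CF(\alpha)\quad\text{for all }\alpha>1. \tag{11}
$$

Apply Theorem 3.1 with $J=(1,\alpha^*)$, and call the resulting law $\mu_0$. If $\alpha^*=\infty$, take $\mu=\mu_0$.

Now let $\alpha^*<\infty$. Moments of positive order are left-continuous in the order. Hence $D_{\alpha^*}(\mu_0)\ge D_{\alpha^*}(\nu)$ for each $\nu\in\mathcal F$, and part 2 of Theorem 3.1 gives $D_{\alpha^*}(\mu_0)=F(\alpha^*)$. If there is no cutoff, then $D_\alpha(\mu_0)=F(\alpha)=\infty$ for all $\alpha\ge\alpha^*$, and again $\mu=\mu_0$ works.

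If there is a cutoff, choose $\rho\in\mathcal L$ with density proportional to $z^{-1-\alpha^*}(\log z)^{-2}$ for large $z$. For $\delta\in(0,1)$ set $\mu=\mu_0\otimes\big((1-\delta)\delta_1+\delta\rho\big)$. Then

$$
D_\alpha(\mu)=D_\alpha(\mu_0)+\delta D_\alpha(\rho)\big(1+\kappa_\alpha D_\alpha(\mu_0)\big),
$$

which is infinite for $\alpha>\alpha^*$. On $(1,\alpha^*]$, both $D_\alpha(\rho)$ and $D_\alpha(\mu_0)$ are bounded. By (3), $F$ is bounded away from zero there, since $\mathcal F\ne\{\delta_1\}$. So (11) holds for small $\delta$.

A model $Q\ll P$ belongs to $\mathcal U^\Lambda(P)$ exactly when $E_P[f_\alpha(dQ/dP)]\le F(\alpha)$ for all $\alpha>1$. This gives the first inclusion in (10). By convexity,

$$
f_\alpha\big(1+(z-1)/C\big)\le f_\alpha(z)/C .
$$

So $Q\in\mathcal U^\mu(P)$ implies $P+(Q-P)/C\in\mathcal U^\Lambda(P)$, which is the second inclusion. We now prove the four remaining claims.

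1. This follows from (10) by linearity of expectations.

2. We have $1+\kappa_\alpha F(\alpha)\le e^{\Lambda(\alpha-1)}$, and $1+Cx\le\min\{(1+x)^C,\ C(1+x)\}$ for $x\ge0$. Together with (11), these give the bound on $\Lambda_\mu$. The bound on $B^{\Lambda_\mu}$ follows because $C^{1/\alpha}\le C$.

3. Since $P$ is non-atomic, we may choose $dQ^*/dP$ with law $\mu^*=C^{-1}\mu+(1-C^{-1})\delta_1$. Then $F/C\le D_\alpha(\mu^*)\le F$ for $\alpha>1$. Concavity of the logarithm gives $R_\alpha(\mu^*)\ge h/C$.

4. For $Q\in\mathcal U^\mu(P)$, letting $\alpha\searrow1$ gives $R_1(Q\|P)\le R_1(\mu)$. Since $1\notin J$, Theorem 3.1 gives $R_1(\mu)\le h(1)$. The opposite inequality between the suprema follows from (10). ∎

**Remark 4.2.** Part 3 extends the saturating models of [1, Theorem 3.8], up to the factor $C$, to arbitrary Rényi ambiguity sets. Part 4 shows that the design preserves the relative-entropy radius used for calibration in [1]. Part 2 compares two instances of Proposition 1.1. It does not assert that either is close to the true worst case.

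## 5. Tightness

### 5.1. Two Bennett Scenarios

Fix an order $a>1$. For $w,u>0$ and large $n$, let $\nu_n(w,u)\in\mathcal L$ be the two-point law with an atom of mass $p$ at $y$ and the rest of its mass at $x$, where

$$
y=e^{un},\qquad p=\kappa_aw\,y^{-a},\qquad x=1-\frac{p(y-1)}{1-p}.
$$

The set designed from such a law is a Bennett ambiguity set with support bounds $\log x$ and $\log y$ [1, Section 2.3]. As $n\to\infty$ we have $py\to0$ and $x\to1$. Therefore

$$
D_{a+s/n}\big(\nu_n(w,u)\big)\longrightarrow we^{us},\quad\text{locally uniformly in }s\in\mathbb R. \tag{12}
$$

For $d>0$ let $\mathcal F_n=\{\nu_n(d,1),\nu_n(d,2)\}$, with envelopes $F_n$ and $h_n$. By (12),

$$
F_n(a+s/n)\longrightarrow d\,e^{3s/2+|s|/2}.
$$

The next lemma shows that a single law must overshoot at the corner $s=0$.

**Lemma 5.1.** *For each $\epsilon\in(0,1)$ there is $N=N(\epsilon)$ such that the following holds for all $a>1$, all $d>0$, and all $n\ge n_0(\epsilon,a,d)$. If $\mu\in\mathcal L$ and $r>0$ satisfy*

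$$
F_n(\alpha)\le rD_\alpha(\mu)\le8F_n(\alpha)\quad\text{on }I_n\equiv[a-N^2/n,\ a+N^2/n],
$$

*then $rD_a(\mu)>(2-\epsilon)d$.*

**Proof.** Choose $N>1$ with $2e^{-N/2}+(2-\epsilon)18^{1/N}<2$. Put $\xi(t)=n^{-1}\log t-3/2$. By (3),

$$
G(s)\equiv\frac rd\,e^{-3s/2}D_{a+s/n}(\mu)=\int_0^\infty e^{s\xi(t)}\,\frac rd\,t^{a-2}H_\mu(t)\,dt .
$$

For large $n$, the hypothesis gives $G(\pm N)\ge(1-o(1))e^{N/2}$ and $G(\pm N^2)\le9e^{N^2/2}$, uniformly in $\mu$ and $r$. The inequality $e^{N\xi}+e^{-N\xi}\le1+e^{N|\xi|}$ and Hölder's inequality give

$$
G(N)+G(-N)\le G(0)+G(0)^{1-1/N}\big(G(N^2)+G(-N^2)\big)^{1/N}.
$$

If $G(0)\le2-\epsilon$, dividing by $e^{N/2}$ yields $2-o(1)\le2e^{-N/2}+(2-\epsilon)18^{1/N}$. This is false for large $n$. ∎

**Theorem 5.2.** *Let $1\le C<2$.*

1. *For every nonempty open interval $J\subset(1,\infty)$, there is a family of two two-point laws such that no $\mu\in\mathcal L$ satisfies $h\le R_\alpha(\mu)\le Ch$ on $J$, and none satisfies $h/C\le R_\alpha(\mu)\le h$ on $J$.*

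2. *Let $P$ be non-atomic. There are two-point laws $\nu_1,\nu_2$ such that, for $\Lambda=\max\{\Lambda_{\nu_1},\Lambda_{\nu_2}\}$, every tail-designed set $\mathcal U^\mu(P)\supset\mathcal U^\Lambda(P)$ admits a bounded $\tau\ge0$ with*
$$
\sup_{Q\in\mathcal U^\mu(P)}E_Q[\tau]>C\,B^\Lambda(\tau)\ge C\sup_{Q\in\mathcal U^\Lambda(P)}E_Q[\tau].
$$

*Hence the constant $2$ cannot be lowered in Theorem 3.1, in (10), or in parts 1–3 of Theorem 4.1.*

**Proof.** *Part 1.* Take $a\in J$ and $\epsilon\in(0,1)$ with $(1+\epsilon)^2C<2-\epsilon$. For large $n$ we have $I_n\subset J$, and $h_n\le F_n\le2de^{2N^2}$ on $I_n$. By (2), if $d$ is small enough, then for all large $n$, all $\alpha\in I_n$ and all $\rho\in\mathcal L$,

$$
R_\alpha(\rho)\le4h_n(\alpha)\quad\Longrightarrow\quad R_\alpha(\rho)\le D_\alpha(\rho)\le(1+\epsilon)R_\alpha(\rho). \tag{13}
$$

In particular, $F_n\le(1+\epsilon)h_n$ on $I_n$.

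Suppose $h_n\le r_0R_\alpha(\mu)\le Ch_n$ on $J$, where $r_0\in\{1,C\}$. With $r=(1+\epsilon)r_0$, (13) gives

$$
F_n\le rD_\alpha(\mu)\le(1+\epsilon)^2CF_n\quad\text{on }I_n .
$$

Lemma 5.1 then gives $(2-\epsilon)d<(1+\epsilon)^2CF_n(a)$. Since $F_n(a)\to d$, this fails for large $n$.

*Part 2.* Take $a\in(1,2)$ and $\epsilon\in(0,1)$ with $C^a<2-\epsilon$. Then take $d$ so large that

$$
\kappa_ad\,e^{-N^2}>1\quad\text{and}\quad1+(2-\epsilon)\kappa_ad>C^a(1+\kappa_ad). \tag{14}
$$

Let $\nu_1,\nu_2$ be the members of $\mathcal F_n$, so that $e^{\Lambda(\alpha-1)}=1+\kappa_\alpha F_n(\alpha)$. Since $P$ is non-atomic, every tail law is the law of some likelihood ratio. So $\mathcal U^\mu(P)\supset\mathcal U^\Lambda(P)$ implies $D_\alpha(\mu)\ge F_n(\alpha)$ for $\alpha>1$. Also, some $Q\in\mathcal U^\mu(P)$ has a likelihood ratio $L$ with law $\mu$.

Suppose that $E_P[\tau L]\le CB^\Lambda(\tau)$ for all bounded $\tau\ge0$. The converse of Hölder's inequality gives $\|L\|_{L^\alpha(P)}\le Ce^{\Lambda(\alpha-1)/\alpha}$, that is,

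$$
1+\kappa_\alpha D_\alpha(\mu)\le C^\alpha\big(1+\kappa_\alpha F_n(\alpha)\big),\qquad\alpha>1. \tag{15}
$$

For large $n$ we have $C^\alpha\le4$ and $\kappa_\alpha F_n\ge1$ on $I_n$, so $D_\alpha(\mu)\le8F_n$ there. Lemma 5.1 gives $D_a(\mu)>(2-\epsilon)d$. By (14), this contradicts (15) at $\alpha=a$ for large $n$.

Finally, subtracting $E_P[\tau]\ge0$ from the two suprema only increases their ratio. So the same example applies to worst-case biases. ∎

### 5.2. Convex-Order Designs

Both inclusion criteria of [1, Lemma 3.11] imply domination in convex order. The next result shows that no law certified in that way can replace the one in Theorem 3.1.

**Proposition 5.3.** *Let $a=2$, $0<d\le1/2$, $n\ge1$ and $m\in\{1,2,\dots,\infty\}$. Let $\mathcal F$ consist of the laws $\nu_n(d,i)$ for positive integers $i\le m$. Then $F(2)\le d$, while every $\mu\in\mathcal L$ with $\mu\succeq\nu$ for all $\nu\in\mathcal F$ satisfies*

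$$
D_2(\mu)\ge m\,d\,(1-e^{-n})^2 .
$$

**Proof.** Write $y_i=e^{in}$ and $p_i=2dy_i^{-2}<1/y_i$. Then

$$
D_2\big(\nu_n(d,i)\big)=\frac{p_i(y_i-1)^2}{2(1-p_i)}\le d .
$$

On $[y_{i-1},y_i]$ we have $H_\mu(t)\ge p_i(y_i-t)$. Each of these intervals therefore contributes at least $d(1-e^{-n})^2$ to (3). ∎

For finite $m$, the resulting lower bound on $R_2(\mu)/h(2)$ tends to $m$ as $d\to0$ and $n\to\infty$. For $m=\infty$ we have $R_2(\mu)=\infty$, although $h(2)<\infty$.

## 6. Application: Comparing Experiments in Large Samples

A tail law also describes the binary experiment $(P,Q)$. Call it *bounded* if it has compact support in $(0,\infty)$, and *nontrivial* if it is not $\delta_1$. By Blackwell's theorem, $\mu^{\otimes n}\succeq\nu^{\otimes m}$ means that $m$ observations of $\nu$ can be simulated from $n$ observations of $\mu$ without knowing which hypothesis holds.

For bounded nontrivial laws, Mu, Pomatto, Strack and Tamuz [11, Proposition 3] proved that

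$$
\mu/\nu\equiv\sup\{m/n:\ \mu^{\otimes n}\succeq\nu^{\otimes m}\}=\inf_{\alpha\in\mathbb R}\frac{R_\alpha(\mu)}{R_\alpha(\nu)}. \tag{16}
$$

Call a bounded nontrivial $\mu$ a *simulator* of $\mathcal F$ if $\mu/\nu\ge1$ for all $\nu\in\mathcal F$. A least upper bound in large samples would be a simulator $\mu$ such that $\mu'/\mu\ge1$ for every simulator $\mu'$.

**Theorem 6.1.** *Let $\mathcal F$ be a nonempty family of nontrivial tail laws supported in a common interval $[1/M,M]$. Then $\mathcal F$ has a simulator $\mu$ such that $\mu'/\mu\ge1/2$ for every simulator $\mu'$. The constant $1/2$ cannot be increased, even for families of two two-point laws.*

**Proof.** Apply Theorem 3.1 with $J=\mathbb R$. The bound $D_\alpha(\mu)\le2F(\alpha)$ gives $\int z^\alpha d\mu\le2M^{|\alpha|}$ for $\alpha\notin[0,1]$. Hence $\mu$ is supported in $[1/M,M]$. By (16), it is a simulator, and every simulator $\mu'$ satisfies $R_\alpha(\mu')\ge h(\alpha)\ge R_\alpha(\mu)/2$.

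For optimality, let $1\le C<2$ and choose $\epsilon\in(0,1)$ with

$$
(1+\epsilon)(1+2\epsilon)C<2-\epsilon .
$$

Take the family $\mathcal F_n$ of Section 5.1 with $a=2$, with $d$ small enough for (13), and with $n$ large. Suppose that a simulator $\mu$ satisfies $R_\alpha(\mu)\le CR_\alpha(\mu')$ for all $\alpha$ and all simulators $\mu'$.

The product of the two members of $\mathcal F_n$ is a simulator, so $R_\alpha(\mu)\le4h_n$. By (13) and Lemma 5.1,

$$
(1+\epsilon)R_a(\mu)\ge D_a(\mu)>(2-\epsilon)d. \tag{17}
$$

We now construct a simulator that is smaller at the order $a$. Choose $s_0>0$ with $e^{s_0}<1+\epsilon$, and then $u>2$ with $\epsilon e^{us_0}>e^{2s_0}$. Put

$$
\rho_1=\nu_n\big((1+\epsilon)d,1\big),\qquad\rho_2=\nu_n(\epsilon d,u),\qquad\mu'=\rho_1\otimes\rho_2 .
$$

A two-point law $\nu$ with mass $p$ at its upper atom $y$ has $\int(z-t)_+d\nu=\max\{1-t,\ p(y-t),\ 0\}$. Hence $\rho_1\succeq\nu_n(d,1)$.

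To compare with $\nu_n(d,2)$, we use a single-crossing argument as in [1, Lemma 3.11]. Let $\nu,\nu'$ be two-point tail laws whose atoms satisfy $x<x'<1<y<y'$. Then $H_{\nu'}-H_\nu$ is non-positive on $(0,x']$, affine on $[x',y]$, and non-negative on $[y,\infty)$. So it changes sign at a single point $t_0$. By (3), the function

$$
\alpha\mapsto t_0^{2-\alpha}\big(D_\alpha(\nu')-D_\alpha(\nu)\big)
$$

is non-decreasing.

For large $n$, both atoms increase along the list $\rho_1,\ \nu_n(d,2),\ \rho_2$. By (12), both $\rho_1$ and $\rho_2$ have larger divergence than $\nu_n(d,2)$ at the order $a+s_0/n$. Therefore $\rho_1$ has larger divergence at all smaller orders, and $\rho_2$ has larger divergence at all greater orders. Thus $\mu'$ is a simulator.

Finally,

$$
R_a(\mu')\le D_a(\rho_1)+D_a(\rho_2)=(1+2\epsilon+o(1))\,d .
$$

Together with $R_a(\mu)\le CR_a(\mu')$, this contradicts (17) for large $n$. ∎

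## Appendix A. Compactness and the Proof of Theorem 3.1

We give $\mathcal L$ the topology of weak convergence on $[0,\infty)$.

**Lemma A.1.** *Each $D_\beta$ is lower semicontinuous on $\mathcal L$. For $\beta_+>1$ and $K<\infty$, the set $\{D_{\beta_+}\le K\}$ is compact. If also $\beta_-<\alpha<\beta_+$, then $D_\alpha$ is continuous on the closed set $\{D_{\beta_-}\le K,\ D_{\beta_+}\le K\}$.*

**Proof.** The map $f_\beta:[0,\infty)\to[0,\infty]$ is continuous, which gives lower semicontinuity. As $z\to\infty$, we have $z/f_{\beta_+}(z)\to0$. So $\{D_{\beta_+}\le K\}$ is tight, and its weak limits have mean $1$. This gives compactness.

Next, $f_\alpha/f_{\beta_+}\to0$ at infinity. Near $0$, either $f_\alpha$ is bounded, or $\alpha\le0$ and $f_\alpha/f_{\beta_-}\to0$. Hence $f_\alpha$ is uniformly integrable over the stated set, and continuity follows. ∎

**Proof of Theorem 3.1.** If $\mathcal F=\{\delta_1\}$, take $\mu=\delta_1$. Assume otherwise.

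Given $\nu\in\mathcal F$, let $L$ have law $\nu$, and let $\mathcal G_n$ be increasing finite $\sigma$-algebras generating $\sigma(L)$. Let $\nu^{(n)}$ be the law of

$$
n^{-1}+(1-n^{-1})\,E[L\mid\mathcal G_n].
$$

This is a tail law with finite support in $(0,\infty)$. Jensen's inequality gives $D_\alpha(\nu^{(n)})\le D_\alpha(\nu)$ for every $\alpha$. Martingale convergence and Fatou's lemma then give $D_\alpha(\nu^{(n)})\to D_\alpha(\nu)$.

Fix finite sets $S\subset J$ and $T\subset\mathbb R$ with $\alpha_0\in T$, and fix $\epsilon>0$. We can choose finitely many of the laws $\nu^{(n)}$, not all equal to $\delta_1$, whose envelope is at most $F$ everywhere and at least $F-\epsilon$ on $S$. Since $V$ is monotone in $F$, Proposition 3.4 yields a law $\mu_{S,T,\epsilon}$ with

$$
D_\alpha(\mu_{S,T,\epsilon})\ge F(\alpha)-\epsilon\ \ (\alpha\in S),\qquad D_\beta(\mu_{S,T,\epsilon})\le V(\beta)\ \ (\beta\in T).
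$$

Order the indices by increasing $S,T$ and decreasing $\epsilon$. The resulting net lies in the compact set $\{D_{\alpha_0}\le V(\alpha_0)\}$, so a subnet converges to some $\mu\in\mathcal L$. By lower semicontinuity, $D_\beta(\mu)\le V(\beta)$ for every $\beta\in\mathbb R$. By (4) and the definition of $V$, these are all the upper bounds of the theorem.

Let $\alpha\in J$. Choose $\beta_-\in J$ below $\alpha$, and choose $\beta_+\in J\cup\{\alpha_0\}$ above $\max\{\alpha,1\}$. Both $V(\beta_-)$ and $V(\beta_+)$ are finite. By Lemma A.1, the subnet eventually lies in a closed set on which $D_\alpha$ is continuous. Hence $D_\alpha(\mu)\ge F(\alpha)$, and equivalently $R_\alpha(\mu)\ge h(\alpha)$. ∎
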